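# The Competitive Ratio of Online Facility Location on Every Finite Metric, With and Without Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Online facility location has competitive ratio $\Theta(\log n/\log\log n)$ on the worst metric. This says little about a given set of candidate locations, or about how much given predictions can help. We determine the optimal ratio, up to a universal constant factor, for every finite metric and every set of opening costs known in advance, and for every number $n$ of clients. It equals a geometric parameter $D_n$, the *branching depth*, for deterministic, randomized and fractional algorithms alike. One deterministic polynomial-time algorithm attains it.

More generally, we characterize up to constants all achievable guarantees that consist of a price for each benchmark facility (at least its cost), a multiple of the connection cost, and an additive term. This gives an optimal way to use any predicted set of facilities. With $k$ suggestions per client, we show that the optimal consistency is $\Theta(\min\{\log(k+1),D_n\})$. In particular, consistency $O(\log k/\log\log k)$ is impossible in general, which answers an open question.

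## 1 Introduction

Facility location is a standard model for clustering data that arrive over time. Each arriving client is connected to an open facility, and the algorithm pays for the distances and for the facilities it opens. Meyerson (2001) introduced the online problem, and Fotakis (2008) showed that its worst-case competitive ratio for $n$ clients is $\Theta(\log n/\log\log n)$. Much later work tries to escape this bound with machine-learned advice about where the facilities should be (Almanza et al., 2021; Anand et al., 2022; Jiang et al., 2022).

A recent paper (Anonymous, n.d.), which we call *the rounding paper*, showed that fractional solutions can be rounded online. The loss is $O(1)$ for uniform opening costs and $O(\log\log\Delta)$ for general costs, where $\Delta$ is the aspect ratio. Its authors concluded that the difficulty of the problem lies in computing the fractional solution.

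This raises the question of what that difficulty is. A planner typically knows the candidate locations and their costs, and may have predictions about which will be useful. What is the best guarantee available to this particular planner, and can it be attained efficiently?

**Our Contributions.** We answer both questions up to universal constants, for any finite metric and opening costs that are known in advance.

Our first result (Theorem 1) concerns the classic problem. Informally, the branching depth $D_n$ is the largest $h$ for which the metric contains a complete binary hierarchy of balls of depth $h$ with three properties. The radii shrink by a factor $h$ per level, the scales are ones that $n$ clients can make relevant, and the leaves are almost as cheap as any facility in the top ball. We prove that the optimal competitive ratio is $\Theta(D_n)$, so these hierarchies are the only obstruction. The algorithm is deterministic, runs in polynomial time, and does not need to know $n$.

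The ratio can be far below the worst case. For example, on any $N$-point metric with independent opening costs uniform on $(0,1]$, it is $O(\log\log N)$ with high probability, even if the adversary sees the costs.

Our second result (Theorem 2) contains the first up to simple reductions. Advice that is available at the outset lets us demand more against some facilities than against others. We express such a demand by giving each facility a price in the benchmark. We characterize the achievable prices, together with the required factor on connection costs and the required additive term. If any algorithm achieves such a guarantee, even an inefficient or fractional one, then our algorithm achieves it up to a constant.

Finally, in the model with $k$ suggestions per client, we determine the optimal consistency on every metric (Theorem 14). The rounding paper asked whether the $O(\log k)$ consistency of Anand et al. (2022) can be improved to $O(\log k/\log\log k)$. It cannot, even on the line with uniform costs.

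**Other Related Work.** For uniform costs, Almanza et al. (2021) are $O(\log|S|)$-competitive against the best solution inside a predicted set $S$. Anand et al. (2022) give a fractional algorithm with consistency $O(\log(k+1))$. The rounding paper makes it integral, using randomization and an extra factor $O(\log\log\Delta)$ for general costs. Other work bounds the ratio by a prediction error (Azar et al., 2022; Jiang et al., 2022; Fotakis et al., 2025) or assumes random arrival order (Kaplan et al., 2023; Peng and Tang, 2026). These are worst-case bounds over metrics. We know of no earlier characterization for individual metrics.

The closest result in spirit is due to Even and Smorodinsky (2014). They characterize the ratio of unweighted online hitting set, for a class of hypergraphs, by a coloring number.

We also use several earlier ideas:

- Our lower bounds generalize the binary tree construction of Fotakis (2008).
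- Spending a client's connection cost on nearby facilities goes back to Meyerson (2001).
- Our rule for choosing those facilities is a weighted, metric analogue of the Standard Optimal Algorithm of Littlestone (1988).
- The uniform algorithm of the rounding paper is a subroutine. It lets us work fractionally and still obtain a deterministic algorithm.

**Organization.** Section 2 gives the definitions and states the two main theorems. Section 3 presents the algorithm and Section 4 the lower bounds. Section 5 applies them to the classic problem, and Section 6 to the learning-augmented problem.

## 2 Preliminaries

**Online Facility Location.** An *environment* consists of:

- a finite metric space $(V,d)$;
- opening costs $c:V\to(0,\infty]$, not all infinite;
- a nonempty set $U\subseteq V$ of possible client locations.

The environment is known in advance. A sequence $\sigma$ of clients from $U$ arrives online, with repetitions allowed. On each arrival the algorithm may open facilities, and then connects the client irrevocably. The optimal offline cost is $\mathsf{opt}(\sigma)$.

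The competitive ratio for horizon $n\in\{1,2,\dots,\infty\}$ is the supremum of $\mathbb E[\text{cost}]/\mathsf{opt}(\sigma)$ over fixed nonempty sequences of at most $n$ clients. All constants hidden in asymptotic notation are universal.

The rounding paper lets old clients move to newly opened facilities at no charge. We call this variant *reconnection*. Our upper bounds clearly hold for it, and we say explicitly when a lower bound does.

**Fractional solutions and ML-advice.** A fractional algorithm maintains non-decreasing masses $y_v\ge0$ and pays $\sum_v c(v)y_v$. An arriving client $u$ receives an assignment $0\le x_{uv}\le y_v$ with $\sum_vx_{uv}=1$, at cost $\sum_v d(u,v)x_{uv}$. Taking expectations turns a randomized algorithm into a deterministic fractional one of the same cost. It therefore suffices to prove lower bounds for the latter.

We consider two forms of advice. In the model of Anand et al. (2022), each client arrives with $k$ suggested fractional ways to serve it. The benchmark $\mathsf{dynamic}$ is the least cost of a fractional solution that contains one suggestion for every client. The ratio against $\mathsf{dynamic}$ is called *consistency*.

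Advice given at the outset is described by a *price list* $\rho:V\to(0,\infty]$ with $\rho\ge c$. For $\lambda\ge1$, define

$$\mathsf{bench}_{\rho,\lambda,n}(\sigma)=\min_{\mathcal P}\ \sum_{C\in\mathcal P}\ \min_{v\in V}\Big(\rho(v)+\lambda\sum_{u\in C}d(u,v)\Big),$$

where $\mathcal P$ ranges over partitions of the clients into groups of size at most $n$. If $|\sigma|\le n$, this equals $\min_F\big(\sum_{v\in F}\rho(v)+\lambda\sum_u d(u,F)\big)$. Thus $\rho=Rc$ and $\lambda=R$ give $R\cdot\mathsf{opt}$. Setting $\rho=\infty$ outside a set $S$ restricts the benchmark to $S$.

**Additional notation.** A ball is a pair $B=(u,r)$ with $r\ge0$. We also write $B$ for the set of points within distance $r$ of $u$, and $y(B)$ for its mass. Let
$$m(B)=\min_{v\in B}c(v).$$

For $B'=(u',r')$, write $B'\sqsubseteq B$ if $d(u,u')+r'\le r$. This relation is transitive and implies inclusion. The two balls are *separated* if $d(u,u')>r+r'$. Separated balls are disjoint, and they remain separated when replaced by balls below them in $\sqsubseteq$.

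An *$n$-site* is a ball $B=(u,r)$ with $u\in U$, $r>0$, $m(B)<\infty$ and
$$1\le m(B)/r\le n/2 .$$
The ratio $m(B)/r$ is roughly the number of clients at $u$ that justify opening a facility in $B$. Given $\lambda\ge2$, the *core* of $B$ is $B^\circ=(u,r/\lambda)$.

**Trees.** A *$(\lambda,n)$-tree* is a finite rooted tree of balls such that:

- every leaf is a ball $(v,0)$ with $c(v)<\infty$, which we identify with $v$;
- every internal node $B$ is an $n$-site with exactly two children, which are separated and are both $\sqsubseteq B^\circ$.

Along a downward path, $m$ is non-decreasing and the radius shrinks by a factor of at least $\lambda\ge 2$ per step. Hence the internal nodes $B=(u,r)$ on any such path satisfy
$$\sum_{B}m(B)/r\le n. \tag{1}$$

For a leaf $v$, let $W(v)$ be the sum of $m(B)$ over its proper ancestors. The *value* of a tree $T$ is
$$\mathrm{val}_\rho(T)=\min_{\text{leaves }v}\big(W(v)-\rho(v)\big).$$
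A *forest* is a possibly empty collection of trees with pairwise separated roots. Let $\mathrm{Val}(\rho,\lambda,n)\ge0$ be the supremum of the total value of a forest of $(\lambda,n)$-trees.

For $h\ge2$, a *balanced tree of depth $h$* is an $(h,n)$-tree in which every leaf has depth $h$ and cost at most $2m(\text{root})$. The **branching depth** $D_n$ is the largest $h$ for which such a tree exists. If none exists, $D_n=1$.

We can now state the main results.

**Theorem 1.** *In every environment and for every horizon $n$, the optimal deterministic, randomized and fractional competitive ratios are all $\Theta(D_n)$, with or without reconnection. One deterministic polynomial-time algorithm has cost $O(D_t)\,\mathsf{opt}(\sigma)$ on every sequence $\sigma$ of $t$ clients, for all $t$ simultaneously.*

**Theorem 2.** *Fix an environment, a price list $\rho\ge c$, and $n$.*

*(a) For $\lambda\ge2$, a deterministic polynomial-time algorithm has cost $O\big(\mathsf{bench}_{\rho,\lambda,n}(\sigma)+\mathrm{Val}(\rho,\lambda,n)\big)$ on every sequence $\sigma$.*

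*(b) Let $\lambda\ge1$ and $\beta\ge0$. Suppose a randomized or fractional algorithm without reconnection has expected cost at most $\mathsf{bench}_{\rho,\lambda,n}(\sigma)+\beta$ on every sequence. Then $\mathrm{Val}(4\rho,4\lambda,n)\le4\beta$. For $\beta=0$, the hypothesis is needed only for sequences of at most $n$ clients.*

Under the hypothesis of (b), the algorithm of (a) run with $(4\rho,4\lambda,n)$ therefore has cost $O(\mathsf{bench}_{\rho,\lambda,n}+\beta)$.

**Rounding.** We use the following result of the rounding paper: its Algorithm 1, its Theorem 7, and the 4-consistency of that algorithm.

**Lemma 3** (Anonymous, n.d.). *Given non-decreasing masses $z$ on a finite metric, of total at least 1, a deterministic polynomial-time online algorithm maintains a growing set $Z$ with two properties. First, $|Z|\le36\,z(V)$. Second, $d(u,Z)\le4R$ whenever the ball $(u,R)$ has mass at least $1/2$.*

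Because our facilities are known in advance, this extends to arbitrary costs.

**Lemma 4.** *In a known environment, a fractional online solution can be rounded online, deterministically and in polynomial time, with loss at most $288$.*

*Proof.* Let the class of a finite-cost point $v$ be $\lceil\log_2c(v)\rceil$. For each class $i$ that occurs, let $z^i$ equal $2y$ on points of class at least $i$, and zero elsewhere. Once $z^i(V)\ge1$, run Lemma 3 on $z^i$. Whenever this copy selects a point, open the facility of class at most $i$ that is nearest to that point. The opening cost is at most
$$\sum_i2^i\cdot36\,z^i(V)\le72\sum_vy_v\,2^{\mathrm{class}(v)+1}\le288\sum_vc(v)y_v .$$

Suppose client $u$ has fractional connection cost $\gamma$. By Markov's inequality, the ball $B=(u,2\gamma)$ has $y(B)\ge1/2$. Let $i$ be the least class in $B$. Then $z^i(B)\ge1$, so copy $i$ has selected a point within $8\gamma$ of $u$. That point is within $10\gamma$ of a class-$i$ facility in $B$. Hence some open facility is within $18\gamma$ of $u$. ∎

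## 3 The Deterministic Algorithm for Arbitrary Prices

In this section we prove Theorem 2(a) in a slightly stronger form.

**Theorem 5.** *Given an environment, $\rho\ge c$, $\lambda\ge2$ and $n$, a deterministic polynomial-time algorithm computes a number $0\le\beta_0\le\mathrm{Val}(\rho,\lambda,n)$ and then serves every sequence $\sigma$ at cost $O(\beta_0+\mathsf{bench}_{\rho,\lambda,n}(\sigma))$.*

**The Algorithm.** Each client invests in two facilities. The first is close to the client, and forces later clients of the same cluster to a smaller scale. The second, called the guide, anticipates where those clients would be most harmful. They can avoid the guide only by moving to a ball that has a smaller tree value or more expensive facilities.

Let $p(z)=\min_v(c(v)+d(z,v))$ be the cost of serving $z$ alone. Let $\mathcal X$ be the set of $n$-sites of the form $(u,\alpha/8)$, where $\alpha=p(u)$ or $\alpha=d(u,v)$ for some $v\in V$. There are $O(|V|^2)$ of them.

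For a ball $B$, let $\varphi(B)$ be the largest value of a $(\lambda,n)$-tree whose internal nodes lie in $\mathcal X$ and whose root is $\sqsubseteq B$. Set $\varphi(B)=-\infty$ if there is no such tree. Three properties follow from the definition.

- **(P1)** If $B'\sqsubseteq B$, then $\varphi(B')\le\varphi(B)$ and $m(B')\ge m(B)$.
- **(P2)** If $v\in B$, then $\varphi(B)\ge-\rho(v)$ and $m(B)\le c(v)$.
- **(P3)** If $B\in\mathcal X$ and $B',B''\sqsubseteq B^\circ$ are separated, then $\varphi(B)\ge m(B)+\min\{\varphi(B'),\varphi(B'')\}$.

For (P2), use the tree consisting of the single leaf $v$. For (P3), attach optimal trees for $B'$ and $B''$ to the root $B$.

An optimal tree for $B\in\mathcal X$ is a leaf, or is rooted at a site of smaller radius, or is rooted at $B$. So $\varphi(B)$ is the best of the lower bounds given by (P1)–(P3), with $B',B''$ ranging over leaves and smaller sites of $\mathcal X$. We can thus compute $\varphi$ on $\mathcal X$ in polynomial time, in order of radius.

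Our potential is
$$\psi(B)=\varphi(B)-m(B).$$
For $B,B'\in\mathcal X$, call $B'$ *heavy for $B$* if $B'\sqsubseteq B^\circ$ and $\psi(B')>\psi(B)-m(B)$. To define the *guide* $w(B)$, take a heavy site for $B$ of smallest radius, and let $w(B)$ be a cheapest point in it. If no site is heavy for $B$, let $w(B)$ be a cheapest point of $B$.

Finally, let $\delta(z)$ be the least radius at which a ball around $z$ currently has mass at least 1, or $\infty$ if there is none. Put $a(z)=\min\{\delta(z),p(z)\}$. The function $a$ is 1-Lipschitz, and it does not increase over time.

---

**Algorithm 1: The Fractional Algorithm**

*Initialization.* Scan the sites $B\in\mathcal X$ with $\psi(B)\ge0$ in order of increasing radius. Keep a site if it is separated from all sites kept so far. Put mass 1 on a cheapest point of each kept site. Let $\beta_0$ be the cost of this mass.

*When a client $u$ arrives,* set $\alpha_u=a(u)$, $r=\alpha_u/8$ and $B=(u,r)$. Then:

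1. If $\delta(u)>p(u)$, add mass 1 at a point attaining $p(u)$.
2. Assign $u$ to one unit of mass within distance $\alpha_u$.
3. If $B\in\mathcal X$ and $m(B^\circ)<\infty$, let $\varepsilon=r/m(B^\circ)$. Add mass $\varepsilon$ at a cheapest point of $B^\circ$, and add mass $\varepsilon$ at $w(B)$.

---

The integral algorithm rounds this solution by Lemma 4.

**Analysis.** We first show that one guide serves all heavy sites.

**Lemma 6.** *For $B\in\mathcal X$ we have $c(w(B))\le2m(B)$. Moreover, $d(u',w(B))\le3r'$ for every site $(u',r')$ that is heavy for $B$.*

*Proof.* The claim is immediate if no site is heavy. If $B'$ is heavy, then $\varphi(B')$ and $\varphi(B)$ are finite, and
$$\big(\varphi(B)-\varphi(B')\big)+\big(m(B')-m(B)\big)<m(B).$$
Both brackets are non-negative by (P1). Hence $m(B')<2m(B)$, which bounds the cost of the guide. Also $\varphi(B')>\varphi(B)-m(B)$, so by (P3) no two heavy sites are separated.

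Let $(u_0,r_0)$ be the heavy site that defines the guide. Then $r_0\le r'$, and $d(u',w(B))\le(r'+r_0)+r_0\le3r'$. ∎

**Lemma 7.** *We have $\beta_0\le\mathrm{Val}(\rho,\lambda,n)$. If the ball $B=(u,r)$ of an arriving client lies in $\mathcal X$, then the mass within $3r$ of $u$ is less than 1 on arrival, and $\psi(B)<0$.*

*Proof.* Each kept site has $m(B)\le\varphi(B)$. The kept sites are pairwise separated, so their optimal trees form a forest. This proves the bound on $\beta_0$.

The claim about mass holds because $3r<\alpha_u\le\delta(u)$. A site $(u,r)$ with $\psi\ge0$ is either kept, or not separated from a kept site of radius at most $r$. In both cases the initialization puts mass 1 within $3r$ of $u$. Hence $\psi(B)<0$. ∎

The main step bounds the payments of one benchmark group. It holds whatever other clients are interleaved with the group.

**Lemma 8.** *For every $v$ with $\rho(v)<\infty$ and every group $C$ of at most $n$ clients,*
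$$\sum_{u\in C}\alpha_u\le144\,\rho(v)+32\lambda\sum_{u\in C}d(u,v).$$

*Proof.* The last term pays for the clients with $\alpha_u\le32\lambda\,d(u,v)$. Every other client, with ball $B=(u,r)$, has $r>0$ and
$$d(u,v)<\frac r{4\lambda}. \tag{2}$$
For such a client $v\in B^\circ$, and therefore
$$r\le p(u)-r\le m(B)\le m(B^\circ)\le c(v). \tag{3}$$

If $B\notin\mathcal X$, the only possible reason is $m(B)/r>n/2$. Then $\alpha_u<16c(v)/n$, so these clients contribute at most $16c(v)$ in total.

Call the remaining clients *active*. Number them in arrival order, and write $u_i,\alpha_i,r_i,B_i,\varepsilon_i$ for their data. Each of them executes step 3, and $\varepsilon_i\le1$ by (3). It suffices to show that $\sum_ir_i\le16\rho(v)$, since then $\sum_i\alpha_i\le128\rho(v)$.

Cut the active clients into consecutive blocks $1,\dots,L$, closing a block as soon as its $\varepsilon_i$ sum to at least 1. Every block has sum at most 2. Every block except possibly the last has sum at least 1.

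*Step 1: if $i$ is in block $b$ and $j$ is in block $b+2$, then $B_j\sqsubseteq B_i^\circ$.*

Let $a_l$ be the value of $a(v)$ when active client $l$ arrives. By (2), the Lipschitz property and $\lambda\ge2$, we have $|a_l-\alpha_l|\le\alpha_l/64$. Since $a(v)$ never increases, $r_l\le\frac{65}{63}r_i$ for all $l>i$.

Each client $l$ of block $b+1$ puts mass $\varepsilon_l$ in $B_l^\circ$. The distance of this mass from $v$ is at most
$$\frac{r_l}{\lambda}+\frac{r_l}{4\lambda}\le\frac{3r_i}{2\lambda}.$$
These masses total at least 1, so $a_j\le3r_i/(2\lambda)$. Hence $\alpha_j\le2r_i/\lambda$ and $r_j\le r_i/(4\lambda)$. Using (2) for both $i$ and $j$,
$$d(u_i,u_j)+r_j\le\frac{r_i}{4\lambda}+\frac{r_j}{4\lambda}+r_j\le\frac{r_i}{\lambda}.$$

*Step 2: the potential drops.*

Let $\Psi_b$ be the maximum of $\psi(B_i)$ over block $b$, and let $\mu_b$ be the minimum of $m(B_i)$ over block $b$. By Lemma 7 and (P2),
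$$-2\rho(v)\le\Psi_b<0 .$$

Take any $j$ in block $b+2$, and suppose $B_j$ were heavy for every $B_i$ of block $b$. By Lemma 6, the guides of block $b$ would then carry mass at least 1 within $3r_j$ of $u_j$. This contradicts Lemma 7.

So $B_j$ is not heavy for some $B_i$ of block $b$. By Step 1, this means
$$\psi(B_j)\le\psi(B_i)-m(B_i)\le\Psi_b-\mu_b.$$
Thus $\Psi_{b+2}\le\Psi_b-\mu_b$. Telescoping over odd and even blocks gives
$$\sum_{b\le L-2}\mu_b\le4\rho(v). \tag{4}$$

*Step 3: the drops pay for the blocks.*

Since $r_i=\varepsilon_i\,m(B_i^\circ)$, the radii in block $b$ sum to at most twice the largest $m(B_i^\circ)$ in that block. For $b\le L-4$ this is at most $2\mu_{b+2}$, by Step 1 and (P1). For each of the at most four other blocks it is at most $2c(v)$, by (3). With (4) we get $\sum_ir_i\le8\rho(v)+8c(v)\le16\rho(v)$. ∎

*Proof of Theorem 5.* Steps 1 and 2 of Algorithm 1 each cost at most $\alpha_u$. By Lemma 6, step 3 costs at most $\varepsilon(m(B^\circ)+2m(B))\le3r\le\alpha_u$. Now sum Lemma 8 over the groups of an optimal benchmark partition. The fractional cost is at most $\beta_0+432\,\mathsf{bench}_{\rho,\lambda,n}(\sigma)$. Lemmas 4 and 7 complete the proof. ∎

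## 4 Matching Lower Bounds

Throughout this section we fix a deterministic fractional algorithm. We may therefore construct the input by inspecting its masses.

*Proof of Theorem 2(b).* Take a forest of $(4\lambda,n)$-trees and process its trees one after another. In each tree, start at the root. At an internal node $B=(u,r)$, send $\lfloor m(B)/r\rfloor$ clients to $u$. This is at least $m(B)/(2r)$ clients. Let $Y$ be the mass of $B$ afterwards. The two children are disjoint subsets of $B$, so one of them, $B'$, has mass at most $Y/2$. Move to $B'$, and continue until a leaf is reached.

Each client sent at $B$ has at least a fraction $\max\{0,1-Y\}$ of its assignment outside $B$. Together these clients pay at least $\max\{0,1-Y\}\,m(B)/2$. The mass in $B\setminus B'$ costs at least $Y\,m(B)/2$. The two amounts sum to at least $m(B)/2$.

The sets $B\setminus B'$ are pairwise disjoint over all visited nodes of all trees. Let $v_T$ be the leaf reached in tree $T$, and put $W=\sum_TW(v_T)$. The algorithm then pays at least $W/2$.

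By (1), each tree generates at most $n$ clients. Let them form one group, served by $v_T$. This leaf lies in the core of each visited node $B=(u,r)$. The clients sent at $B$ therefore contribute at most $\lambda\cdot\frac{m(B)}r\cdot\frac r{4\lambda}=m(B)/4$ to the benchmark. Hence
$$\frac W2\le\sum_T\rho(v_T)+\frac W4+\beta .$$
It follows that
$$\sum_T\mathrm{val}_{4\rho}(T)\le W-4\sum_T\rho(v_T)\le4\beta.$$
For $\beta=0$, apply this argument to one tree at a time, which uses at most $n$ clients. ∎

For balanced trees, larger batches defeat reconnection as well.

**Lemma 9.** *Given a balanced tree of depth $h\ge2$ for horizon $n$, there is a sequence of at most $n$ clients on which the algorithm pays at least $h/36$ times the cost of serving all clients from one leaf. This holds even with reconnection.*

*Proof.* Let $m_0=m(\text{root})$. Every node $B$ has $m_0\le m(B)\le2m_0$. We play at most $\lfloor h/2\rfloor$ rounds, starting at the root and descending two levels per round.

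Let $B=(u,r)$ be the current node, and let $B'=(u',r')$ be either of its children. This child is internal. Send $\lfloor h\,m(B)/r\rfloor$ clients to $u'$. If afterwards $y(B)<1/2$, stop. Otherwise move to a child $B''$ of $B'$ with $y(B'')\le y(B)/2$.

The batch has at most $m(B')/r'$ clients, because $r'\le r/h$. By (1), there are at most $n$ clients in total. Every leaf below $B'$ is within $r'/h\le r/h^2$ of $u'$, so it serves the batch at cost at most $2m_0/h$. A leaf below the last $B'$ thus serves the whole sequence at cost at most $3m_0$, including its opening cost.

Suppose we stop because $y(B)<1/2$. Points outside $B$ are at distance at least $r-r/h\ge r/2$ from $u'$. The last batch alone then costs at least
$$\frac{h\,m(B)}{2r}\cdot\frac12\cdot\frac r2\ge\frac{hm_0}8.$$

Otherwise, every round leaves mass at least $1/4$ in $B\setminus B''$. These sets are pairwise disjoint, so the opening cost is at least $\lfloor h/2\rfloor m_0/4\ge hm_0/12$. ∎

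## 5 Application to Classic Online Facility Location

When prices are proportional to costs, only balanced trees matter.

**Lemma 10.** *If $h>D_n$ is an integer, then $\mathrm{Val}(4hc,h,n)=0$.*

*Proof.* Take an $(h,n)$-tree and an internal node $B$. Call a descendant $B'$ of $B$ an *exit* if it is a leaf or if $m(B')>2m(B)$.

Some exit lies at most $h$ levels below $B$. Otherwise, we could replace each descendant exactly $h$ levels below $B$ by a cheapest point in it. This would give a balanced tree of depth $h$ rooted at $B$, contradicting $h>D_n$.

Walk from the root to a nearest exit, and repeat from there until a leaf $v$ is reached. A leg that starts at $B$ passes at most $h$ nodes before its exit, each with $m$ at most $2m(B)$. The starting values $m(B)$ more than double from one leg to the next, and all are at most $c(v)$. Hence $W(v)\le2h\cdot2c(v)$, and the tree has value at most 0. ∎

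*Proof of Theorem 1.* For $D_n\ge2$, the lower bound is Lemma 9. For $D_n=1$, a single client shows that the ratio is at least 1.

For the upper bound, consider $h=2,4,8,\dots$. Let $n_h\le\infty$ be the largest $n$ for which Algorithm 1 with parameters $(4hc,h,n)$ has $\beta_0=0$. The parameter $n$ enters only through $\mathcal X$, which is empty for $n=1$ and changes at only $O(|V|^2)$ values of $n$. So $n_h$ exists and is computable in polynomial time.

For each $h$, keep a copy of the algorithm of Theorem 5 with parameters $(4hc,h,n_h)$. Give the $t$-th client to the copy with the least $h$ such that $n_h\ge t$. By Lemma 10, this $h$ is at most $2D_t$.

Copy $h$ receives a subsequence of at most $n_h$ clients, so it pays $O(h)\,\mathsf{opt}(\sigma)$. Summing over the powers of two $h\le2D_t$ proves the theorem. ∎

The least $h$ with $n_h\ge n$ also estimates the optimal ratio for horizon $n$ within a constant factor, in polynomial time.

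**Examples.** In a balanced tree of depth $h$, the ratio $m(B)/r$ grows by a factor of at least $h$ per level. Hence $h^{h-1}\le n/2$, which recovers the upper bound of Fotakis (2008). Counting leaves gives $2^h\le|V|$.

For an easy environment, fix an integer $q\ge2$ and take $U=V=\{q^{-1},\dots,q^{-q}\}\subset\mathbb R$ with unit costs. If the core of a site $(u,r)$ contains two points, then $r\ge u$. No two such sites are separated, so $D_n=1$ and our algorithm is $O(1)$-competitive.

In contrast, send $q^{i-1}$ clients to $q^{-i}$ in round $i=1,\dots,q$. Then $\mathsf{opt}\le2$. An algorithm that opens facilities only where clients have appeared, such as Meyerson's uniform algorithm, pays at least $1-1/q$ per round. Its ratio is $\Omega(q)$.

**Corollary 11.** *Fix any metric on $N\ge4$ points, and draw the opening costs independently and uniformly from $(0,1]$. With probability at least $1-1/N$, the algorithm of Theorem 1 is $O(\log\log N)$-competitive on all client sequences.*

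*Proof.* Let $s=\lceil3\log_2N\rceil$, and fix a ball with more than $s$ points. Condition on its $(s+1)$-st smallest cost $x$. The $s$ smaller costs are distributed as independent uniform samples from $(0,x)$, so all of them are at least $x/2$ with probability $2^{-s}$.

There are at most $N^2$ distinct balls as point sets. With probability at least $1-1/N$, therefore, every ball $B$ has at most $s$ points of cost at most $2m(B)$. Every balanced tree then has $2^h\le s$. ∎

## 6 Application to Learning-Augmented Facility Location

We use the standard combiner, as the rounding paper does. Simulate two algorithms. After each arrival, choose the one with the smaller total cost so far, open all its facilities, and connect the client as it does. The cost incurred on behalf of either algorithm is at most its total at the last time it was chosen. Hence the combination costs at most twice the cheaper algorithm.

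In particular, each guarantee below can be combined with the optimal robustness bound $O(D_t)\,\mathsf{opt}$.

**Predicted sets.** Let $\mathsf{opt}_S$ be the optimal cost when only facilities of $S$ may be opened.

**Theorem 12.** *Given an environment, a nonempty set $S$ of finite-cost facilities and a horizon $n$, there is a deterministic polynomial-time algorithm with the following property. Let $R\ge1$, and suppose some randomized or fractional algorithm without reconnection has expected cost at most $R\,\mathsf{opt}_S$ on all sequences of at most $n$ clients. Then ours has cost $O(R)\,\mathsf{opt}_S$ on these sequences.*

*Proof.* Let $c_S$ equal $c$ on $S$ and $\infty$ elsewhere. Run Theorem 5 with parameters $(hc_S,h,n)$, where $h\ge2$ is the least power of two for which $\beta_0=0$. The cost is $O(h)\,\mathsf{opt}_S$.

Theorem 2(b) gives $\mathrm{Val}(4Rc_S,4R,n)=0$. Since $\mathrm{Val}$ is non-increasing in $\rho$ and $\lambda$, we have $h\le8R$. ∎

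**Predicted probabilities.** To obtain an explicit guarantee, it now suffices to bound the values of trees. The next corollary is an example. Its form is familiar from fractional multiplicative updates.

**Corollary 13.** *Given an environment and predictions $\pi\in(0,1]^V$, a deterministic algorithm has, for every nonempty $F\subseteq V$, cost*
$$O\Big(\sum_{v:\,c(v)<\infty}c(v)\pi_v+\sum_{v\in F}c(v)\log_2\frac2{\pi_v}+\sum_{u\in\sigma}d(u,F)\Big).$$

*Proof.* Apply Theorem 2(a) with $\rho(v)=c(v)\log_2(2/\pi_v)$, $\lambda=2$ and $n=\infty$. In a tree $T$, the numbers $q_v=2^{-\mathrm{depth}(v)}$ sum to 1 over the leaves, and $W(v)\le c(v)\log_2(1/q_v)$. Bounding the minimum by an average over the leaves,
$$\mathrm{val}_\rho(T)\le\sum_vq_v\,c(v)\log_2\frac{\pi_v}{2q_v}\le\sum_vc(v)\pi_v .$$
The trees of a forest have disjoint sets of leaves, so $\mathrm{Val}$ is at most the first sum in the statement. ∎

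**Online suggestions.** Anand et al. (2022, Theorem 7.1) give a deterministic fractional algorithm of cost $O(\log(k+1))\,\mathsf{dynamic}$, for arbitrary opening costs and $k$ suggestions per client.

**Theorem 14.** *In every known environment, the optimal consistency for $k$ suggestions per client and horizon $n$ is $\Theta(\min\{\log(k+1),D_n\})$. A deterministic algorithm has cost $O(\min\{\log(k+1)\,\mathsf{dynamic},\ D_t\,\mathsf{opt}\})$ on $t$ clients. The lower bound holds for randomized and fractional algorithms, even with reconnection.*

*Proof.* Round the algorithm of Anand et al. by Lemma 4, and combine it with the algorithm of Theorem 1. This gives the stated cost. Applying Lemma 4 to the fractional solution that defines $\mathsf{dynamic}$ shows that $\mathsf{opt}=O(\mathsf{dynamic})$. The upper bound on consistency follows.

For the lower bound, let $h=\min\{\lfloor\log_2k\rfloor,D_n\}$. If $h<2$, it suffices to use one client whose suggestions are optimal.

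Otherwise, cut a balanced tree of depth $D_n$ at level $h$, and replace each node at that level by a cheapest point in it. The result is a balanced tree of depth $h$ with at most $k$ leaves. For every client, suggest each leaf as its facility, repeating leaves if necessary. Then $\mathsf{dynamic}$ is at most the cost of serving all clients from any one leaf, and Lemma 9 applies. ∎

**Corollary 15.** *On finite subsets of the line with unit opening costs, every algorithm has worst-case consistency $\Omega(\log k)$. This holds even for fractional algorithms with reconnection, and even against the best of $k$ fixed experts.*

*Proof.* We may assume $k=2^h$ with $h\ge2$. Let $r_i=2^{-h}(4h)^{-i}$, and take
$$U=V=\Big\{3\sum_{i=1}^hb_ir_i:\ b\in\{0,1\}^h\Big\}.$$
To a prefix $b_1\dots b_i$ with $0\le i<h$, associate the ball with center $3\sum_{j\le i}b_jr_j$ and radius $r_i$. The full strings give the leaves.

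Sibling centers are $3r_{i+1}$ apart, so siblings are separated. They lie in the parent's core because $4r_{i+1}=r_i/h$. This is therefore a balanced tree of depth $h$ for $n=2(8h)^h$. Apply Lemma 9, with one expert for each leaf. ∎

The rounding paper requires every candidate location to arrive as a client. The set above has diameter at most $1/k$, so presenting all of it first adds only $O(1)$ to each expert's cost. The lower bound thus holds under that convention too.

## Conclusions and Future Work

For a known finite environment, binary hierarchies of balls determine the competitive ratio of online facility location up to constants. They also determine the best use of a predicted set and the consistency available from $k$ online suggestions. We have not tried to optimize the constants.

Two extensions remain open. Both the potential and Lemma 4 use advance knowledge of the candidate facilities, and it would be useful to know how close to $D_n$ one can get when candidates are revealed gradually. Also, Theorem 2 allows a different price for each facility but only one factor on distances. We do not know a characterization when that factor depends on the facility as well.

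## References

Matteo Almanza, Flavio Chierichetti, Silvio Lattanzi, Alessandro Panconesi, and Giuseppe Re. Online facility location with multiple advice. *NeurIPS*, 2021.

Keerti Anand, Rong Ge, Amit Kumar, and Debmalya Panigrahi. Online algorithms with multiple predictions. *ICML*, 2022. arXiv:2205.03921.

Anonymous. Online rounding and learning augmented algorithms for facility location. Manuscript under double-blind review, n.d.

Yossi Azar, Debmalya Panigrahi, and Noam Touitou. Online graph algorithms with predictions. *SODA*, 2022.

Guy Even and Shakhar Smorodinsky. Hitting sets online and unique-max coloring. *Discrete Applied Mathematics*, 178, 2014.

Dimitris Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 50(1):1–57, 2008.

Dimitris Fotakis, Evangelia Gergatsouli, Themistoklis Gouleakis, Nikolas Patris, and Thanos Tolias. Improved bounds for online facility location with predictions. *AAAI*, 2025.

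Shaofeng H.-C. Jiang, Erzhi Liu, You Lyu, Zhihao Gavin Tang, and Yubo Zhang. Online facility location with predictions. *ICLR*, 2022.

Haim Kaplan, David Naori, and Danny Raz. Almost tight bounds for online facility location in the random-order model. *SODA*, 2023. arXiv:2207.08783.

Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

Adam Meyerson. Online facility location. *FOCS*, 2001.

Bo Peng and Zhihao Gavin Tang. Random-order online facility location beyond uniform opening costs. arXiv:2607.22496, 2026.
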